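# THE CONVERGENCE RATE OF BRUCK'S ITERATION FOR A STRONGLY MONOTONE POTENTIAL OPERATOR EQUATION IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $A:H\to H$ a strongly monotone operator with modulus $\alpha>0$, that is,
$$\langle Ax-Ay,\,x-y\rangle\ge\alpha\|x-y\|^2,\qquad x,y\in H.$$
No continuity is required. We assume that the equation
$$Ax=b\tag{1.1}$$
has a solution $x^*$, and approximate it by Bruck's iteration
$$x_{n+1}=x_n+t_n(b-Ax_n),\qquad t_n=\frac1{\alpha(n+1)},\qquad n\ge n_0\ge1.\tag{1.2}$$
We also assume that the residuals are bounded:
$$0<M=\sup_n\|Ax_n-b\|<\infty.\tag{1.3}$$
If $A$ is bounded on bounded sets, which is automatic in finite dimensions, then $M<\infty$ for a given initial value once $n_0$ is large. Indeed, sufficiently short steps map a given ball about $x^*$ into itself.

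R. E. Bruck [1] obtained the estimate $\|x_n-x^*\|=O(n^{-1/2})$. J. C. Dunn [2] improved it to $o(n^{-1/2})$, using adaptive parameters and continuity at the solution. You and Xu [3] proved global convergence of iterations of this form without continuity, and applied them to finite element equations, where $H$ is finite-dimensional. Their rate estimate, however, requires a polynomial modulus of continuity.

For closely related recursions in finite dimensions, the rate $O(1/n)$ is known when the increments come from a finite set or a relative interior condition holds [4], [5], [6]. For the subgradient method, the effect of the dimension has been studied in terms of function values. Their bounds contain an extra logarithm in high dimension [7], which Beretta, Cesari, Colomboni and Paudice [8] removed for constant steps in fixed dimension.

Bruck's estimate for the distance has no extra logarithm, and it is exact in $\ell^2$. To see this, take $g(x)=\sup_i\langle x,e_i\rangle$, as in Nemirovski and Yudin [9]. A suitable selection $A$ of $I+\partial g$ produces $x_n=-(e_1+\dots+e_n)/n$. This example uses a new dimension at every step. We therefore ask how slowly (1.2) can converge for one fixed operator on $\mathbb R^d$, as in the application of [3]. The answer involves the number
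$$p_d=2+\Big\lfloor\frac{(d-1)^2}{4}\Big\rfloor,\qquad\text{so that}\quad p_2,p_3,p_4,\dots=2,\,3,\,4,\,6,\,8,\,11,\dots$$
Under the assumptions above, with $H=\mathbb R^d$ and $d\ge2$, we prove the following.

1. The error is always $o(n^{-1/2})$.
2. If $A$ is potential, the error is $O\big(n^{-1/2}(\log n)^{-1/p_d}(\log\log n)^C\big)$ for $2^k\le n<2^{k+1}$, outside a set of $k$ of density zero.
3. For some discontinuous potential operator, the error is at least $c\,n^{-1/2}(\log n)^{-1/p_d}(\log\log n)^{-1}$ for all large $n$.

Thus $1/p_d$ is the exact exponent of the logarithm for potential operators in every dimension $d\ge2$. For nonpotential operators our only upper bound is the first statement.

## 2. Convergence Rate Theorems

From now on $H=\mathbb R^d$, $d\ge2$. The letters $c,C$ denote positive constants depending only on $d$ and $n_0$. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

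**Definition 1.** *The operator $A$ is potential if $Ax\in\partial f(x)$ for all $x$, where $f:H\to\mathbb R$ and $f-\frac\alpha2\|\cdot\|^2$ is convex.*

**Definition 2.** *For $k\ge k_0=\lceil\log_2n_0\rceil$, the $k$-th block and its normalized error are*
$$I_k=\{n:2^k\le n<2^{k+1}\},\qquad E_k=\frac\alpha M\max_{n\in I_k}\sqrt n\,\|x_n-x^*\|.$$

In the proofs of this section we may assume, by translation and scaling, that $x^*=b=0$ and $\alpha=M=1$. Then $B=A-I$ is monotone and $B0=0$. Set $y_n=nx_n$ and $q_n=Bx_n$. Since $\|x_n\|^2+\|q_n\|^2\le\|Ax_n\|^2\le1$, we have
$$y_{n+1}=y_n-q_n,\qquad\langle q_n,y_n\rangle\ge0,\qquad\|q_n\|\le1,\qquad\|y_{n_0}\|\le n_0.\tag{2.1}$$
For every orthogonal projection $P$,
$$\|Py_{n+1}\|^2-\|Py_n\|^2=\|Pq_n\|^2-2\langle Pq_n,y_n\rangle.\tag{2.2}$$
Summation with $P=I$ gives
$$\|y_N\|^2\le n_0N,\qquad\sum_{n_0\le n<N}\langle q_n,y_n\rangle\le n_0N/2.\tag{2.3}$$

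**Theorem 1.** *Let $A$ be strongly monotone on $\mathbb R^d$, let (1.1) be solvable, and let (1.3) hold. Then $\|x_n-x^*\|=o(n^{-1/2})$.*

*Proof.* Let $K$ be the set of $q$ with $\|q\|\le1$ and $\langle Bx-q,x\rangle\ge0$ for all $x$. It is compact and convex. It contains $0$ and, since $x_n\to0$, every cluster point of $\{q_n\}$. Let $G$ be the face of $K$ having $0$ in its relative interior, let $\chi$ be its support function, and let $P$ be the orthogonal projection onto its span. With $v_n=Py_n$, there is $\rho>0$ such that
$$\langle q_n,y_n\rangle\ge\chi(v_n)\ge\rho\|v_n\|.$$

Write $\operatorname{av}_N$ for $N^{-1}\sum_{n_0\le n<N}$. By (2.1) and (2.3), $\operatorname{av}_Nq_n\to0$. Hence every weak limit of the empirical measures of $\{q_n\}$ is a probability measure on $K$ with barycenter $0$. Such a measure is carried by the face $G$. Therefore $\operatorname{av}_N\operatorname{dist}(q_n,G)\to0$.

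Fix $R>1$. Let $\Theta(v)=\|v\|^2/2$ for $\|v\|\le R$, and $\Theta(v)=R\|v\|-R^2/2$ otherwise. This function is convex, and
$$\langle\nabla\Theta(v_n),q_n\rangle\le\chi(v_n)+R\operatorname{dist}(q_n,G).$$
Consequently,
$$\Theta(v_{n+1})-\Theta(v_n)\ge\tfrac12\|Pq_n\|^2\,\mathbf 1(\|v_n\|\le R-1)-\langle q_n,y_n\rangle-R\operatorname{dist}(q_n,G).$$
Now $\Theta(v_N)=o(N)$ and $\operatorname{av}_N\|q_n-Pq_n\|^2\to0$. Averaging, and using (2.2) and (2.3), we obtain
$$\limsup_N\frac{\|y_N\|^2}N\le\limsup_N\operatorname{av}_N\mathbf 1(\|v_n\|>R-1)\le\frac{n_0}{2\rho(R-1)}.$$
It remains to let $R\to\infty$. ∎

For a potential operator we can count the blocks on which the error is large.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $A$ is potential. Then, for $0<\varepsilon\le1/3$,*
$$\#\{k:E_k\ge\varepsilon\}\le C\varepsilon^{-p_d}\log^C(1/\varepsilon),$$
*where $C$ depends only on $d$ and $n_0$.*

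The proof arranges the blocks in a tree of depth $d$. We then use an estimate for matrices of small rank to bound the number of branches that lead to a large error. Five lemmas are needed.

Normalize $f(0)=0$ and put $g=f-\frac12\|\cdot\|^2$, so that $g\ge0$ and $q_n\in\partial g(x_n)$. The convex conjugates $f^*,g^*$ are nonnegative and vanish at $0$. They satisfy
$$f^*(q+q')\le g^*(q)+\tfrac12\|q'\|^2.\tag{2.4}$$
With $F_n=ng(x_n)$, Fenchel's inequality reads
$$\langle q,y_n\rangle\le F_n+ng^*(q),\quad\text{with equality for }q=q_n.\tag{2.5}$$
The first lemma adapts the obtuse angle argument of [8].

**Lemma 1.** *For every $N\ge n_0$, $\;0\le F_N\le n_0+3(d+1)$.*

*Proof.* For fixed $y$, the number $ng(y/n)$ is nonincreasing in $n$. Hence $\langle q_n,y_n-y_s\rangle\ge F_n-F_s$ for $n\ge s$. It follows that $F_{n+1}\le F_n+1$ and
$$\|y_{n+1}-y_s\|^2\le\|y_n-y_s\|^2+1-2(F_n-F_s).$$
Also $F_{n_0}\le n_0$.

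Suppose that $F_N>n_0+3(d+1)$. For $0\le j\le d+1$, let $s_j$ be the last index before $N$ with $F_{s_j}\le n_0+3j$. Then $F_{s_j}>n_0+3j-1$, so $s_0<\dots<s_{d+1}$. On $[s_j,N]$ we have $F_n\ge F_{s_j}\ge F_{s_i}+2$ for $i<j$. Putting $u_j=y_{s_j}-y_N$ and summing the last display, we get
$$\|u_j\|^2\le N-s_j,\qquad\|u_i\|^2\le\|u_j-u_i\|^2-3(N-s_j)\quad(i<j).$$
Thus the $d+2$ vectors $u_j$ have pairwise negative inner products. This is impossible in $\mathbb R^d$. ∎

Define a decreasing sequence of symmetric convex bodies by
$$K_k=\{q:\|q\|\le1,\ f^*(q)+f^*(-q)\le2^{-k}\},$$
and let $|\cdot|_k$ be the norm with unit ball $K_k$. By (2.4), $\|q\|\le|q|_k\le2^{k/2}\|q\|$. For $n\in I_k$ put
$$\omega_n=1+|q_n|_k+2^kg^*(q_n).$$
We shall use John's theorem [10]: a symmetric convex body $K$ of dimension at most $d$ satisfies $\mathcal E\subset K\subset\sqrt d\,\mathcal E$ for some centered ellipsoid $\mathcal E$.

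**Lemma 2.** *We have $|\langle q,y_n\rangle|\le C|q|_k$ for all $q$ and all $n_0\le n\le2^{k+1}$. Moreover, $\sum_{n\in I_k}\omega_n\le C2^k$.*

*Proof.* For $q\in K_k$, Lemma 1 and (2.3) give $\langle q,y_n\rangle\le nf(x_n)+nf^*(q)\le C$. This proves the first assertion.

By (2.3) and (2.5), $\sum_{n\in I_k}g^*(q_n)\le n_0$. For $S\subset I_k$ let $\bar q_S=2^{-k}\sum_{n\in S}q_n$. Convexity gives $g^*(\bar q_S)\le n_02^{-k}$. Furthermore,
$$-\bar q_S=\bar q_{I_k\setminus S}-\bar q_{I_k},\qquad\|\bar q_{I_k}\|\le C2^{-k/2}.$$
By (2.4), $f^*(\pm\bar q_S)\le C2^{-k}$. Since $\|\bar q_S\|\le1$, convexity yields $|\bar q_S|_k\le C$.

John's theorem provides linear functionals $\ell_1,\dots,\ell_d$ with $|q|_k\le\sum_i|\ell_i(q)|\le C|q|_k$. Choosing $S$ according to the sign of $\ell_i(q_n)$, for each $i$, gives $\sum_{n\in I_k}|q_n|_k\le C2^k$. ∎

Fix $k_1\ge k_0$; no estimate will depend on it. Call $\{k_0,\dots,k_1\}$ the *window of level* $0$. We shall divide each window $W$ of level $l<d$ into consecutive intervals $W_1<W_2<\cdots$. These are its *children*, and they are the windows of level $l+1$.

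Each window of level $l\ge1$ will carry a unit vector $\xi_l$ orthogonal to the vectors $\xi_1,\dots,\xi_{l-1}$ of its ancestors. Let $P_l$ be the orthogonal projection onto the span of $\xi_1,\dots,\xi_l$. Put $P_0=0$ and $Q_l=I-P_l$.

**Lemma 3.** *The windows and vectors can be chosen so that every window $W$ of level $l$ has the following properties, for all $q$.*

(a) *If $j,k\in W$ and $1\le i\le l$, then $|\langle q,\xi_i\rangle|\,|\xi_i|_k\le C|q|_j$. In particular, $|P_iq|_k\le C|q|_j$.*

(b) *If $l<d$, $k\in W_\mu$, $j\in W_\nu$ and $k\le j$, then $|Q_lq|_k\le C2^{\mu-\nu}|q|_j$. In particular, $\|Q_lq\|\le C2^{-\nu}|q|_j$.*

*Proof.* Suppose that $W$ satisfies (a) and $l<d$. Then $Q_lK_k\subset CK_k$ for $k\in W$. In the range of $Q_l$ choose ellipsoids with $\mathcal E_k\subset Q_lK_k\subset\sqrt d\,\mathcal E_k$. Denote their semiaxes by $\rho_1(k)\ge\dots\ge\rho_{d-l}(k)$.

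Let $\Lambda>1$ be a large constant, and let $s_1=\min W$. Let $s_{\nu+1}$ be the first $k>s_\nu$ in $W$ such that $\rho_i(k)\le\rho_i(s_\nu)/\Lambda$ for every $i$. The children of $W$ begin at the points $s_\nu$.

For a child $[s,t]$ there is an $i$ with $\rho_i(t)>\rho_i(s)/\Lambda$. The span of the first $i$ axes of $\mathcal E_t$ meets the span of the last $d-l-i+1$ axes of $\mathcal E_s$ nontrivially. Take a unit vector $\xi_{l+1}$ in the intersection. For $j,k\in[s,t]$,
$$|\langle q,\xi_{l+1}\rangle|\le\sqrt d\,\rho_i(s)|q|_j,\qquad|\xi_{l+1}|_k\le C/\rho_i(t).$$
Hence the child satisfies (a).

To prove (b), let $R_\nu$ map the standard basis of $\mathbb R^{d-l}$ to the ordered semiaxis vectors of $\mathcal E_{s_\nu}$. The matrix $T_\nu=R_\nu^{-1}R_{\nu+1}$ has norm at most $\sqrt d$. For $i\le i'$, its $(i,i')$ entry has modulus at most $\rho_{i'}(s_{\nu+1})/\rho_i(s_\nu)\le1/\Lambda$. Thus $T_\nu$ is within $d/\Lambda$ of a strictly lower triangular matrix.

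A product of $d$ such triangular matrices vanishes. So, for large $\Lambda$, every product of $d$ consecutive $T_\nu$ has norm at most $2^{-d}$. If $\nu>\mu$, it follows that
$$Q_lK_j\subset\sqrt d\,\mathcal E_{s_\nu}\subset C2^{\mu-\nu}\mathcal E_{s_{\mu+1}}\subset C2^{\mu-\nu}K_k.$$
If $\nu=\mu$, use $Q_lK_j\subset CK_j\subset CK_k$. The last assertion follows by taking $k=\min W$. ∎

The next lemma concerns matrices only. Its proof is a variant of the device of Dudley [11] and Bronshtein and Ivanov [12], who approximate a convex body by means of a net on a surrounding surface.

**Lemma 4.** *Let $0<\delta<1$, and let $Y$ be a square matrix of rank at most $r$, where $1\le r\le d$. Suppose that all entries have modulus at most $1$, that $|Y(s,s)|\le\delta$, and that $Y(s,t)\ge-\delta$ for $s<t$. Then the indices can be divided into at most $C\delta^{-\kappa/2}\log^2(2/\delta)$ classes, within each of which $|Y(s,t)|\le C\delta$. Here $\kappa=0$ if $r=1$, and $\kappa=r$ if $r\ge2$. If $Y(s,t)\ge-\delta$ for all $s,t$, one may take $\kappa=(r-2)^+$.*

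*Proof.* Among the rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence
$$Y(s,t)=\langle u_s,v_t\rangle,\qquad u_s,v_t\in[-1,1]^r.\tag{2.6}$$
The indices with $\|u_s\|\le\delta$ form one class, and the remaining indices with $\|v_s\|\le\delta$ form another. Divide the rest into $C\log^2(2/\delta)$ groups on which $\mu/2<\|u_s\|\le\mu$ and $\nu/2<\|v_s\|\le\nu$.

Let $C_1$ be a large constant. A group with $\mu\nu\le C_1\delta$ needs no further division. In any other group, the cosine of the angle between $u_s$ and $v_s$ has modulus at most $4/C_1$. For $r=1$ there is no such group.

For $r\ge2$, divide such a group into $C$ parts on which the directions of $u_s$ and $v_s$ lie within $1/10$ of fixed orthonormal vectors $e'$ and $e$, respectively. On one part,
$$Z(s,t):=\frac{Y(s,t)}{\langle u_s,e'\rangle\langle v_t,e\rangle}=a_s+b_t+\langle u_s',v_t'\rangle,$$
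with bounded numbers $a_s,b_t$ and bounded vectors $u'_s,v'_t\in\mathbb R^{r-2}$. The diagonal and lower bounds for $Y$ hold for $Z$ with $\delta'=C\delta/(\mu\nu)\ge\delta$ in place of $\delta$. It suffices to achieve $|Z|\le C\delta'$.

Divide the part into $C\delta^{-(r-2)/2}$ classes on which $\|v'_s-u'_s-z\|\le\sqrt\delta$ for a fixed $z$. Within a class,
$$Z(s,t)+Z(t,s)-Z(s,s)-Z(t,t)=-\langle u_s'-u_t',v_s'-v_t'\rangle\le\delta.$$
This proves the last assertion of the lemma.

In the general case, divide each class into $C/\delta$ classes on which $\pi_s=b_s+\frac12\|v'_s-z\|^2$ varies by at most $\delta$. With $\Delta=v_t'-v_s'$, we have
$$Z(s,t)-Z(s,s)=\pi_t-\pi_s-\tfrac12\|\Delta\|^2+\langle u_s'-v_s'+z,\Delta\rangle.$$
For $s<t$, the bound $Z(s,t)\ge-\delta'$ forces $\|\Delta\|\le C\sqrt{\delta'}$. The same identity then gives $|Z(s,t)|,|Z(t,s)|\le C\delta'$. ∎

Let $W$ be a window of level $l$, and let $n,n'\in\bigcup_{k\in W}I_k$. Put
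$$\psi_i(n,n')=\frac{F_n-\langle P_iq_{n'},y_n\rangle}{\omega_{n'}}\quad(0\le i\le l),\qquad\psi_{-1}=0.$$
By Lemmas 1, 2 and 3(a), there is a constant $C_0\ge1$, which we take to be a power of $2$, such that
$$|\psi_i|\le C_0,\qquad\operatorname{rank}(\psi_i-\psi_{i'})\le i-i'\quad(-1\le i'<i\le l).\tag{2.7}$$
Suppose that $n\in I_k$ and $n'\in I_j$, where $k\in W_\mu$, $j\in W_\nu$ and $\mu<\nu$. By (2.5), $\langle q_{n'},y_n\rangle\le F_n+2^{k+1-j}\omega_{n'}$. Since $j-k\ge\nu-\mu$, Lemmas 2 and 3(b) give
$$\psi_l(n,n')\ge-C2^{\mu-\nu}.\tag{2.8}$$

We now label the windows of positive level, starting from the top of the tree. The *label* $\gamma_l$ of a child $W_\nu$ of $W$ is the least integer power $\gamma\ge2^{-\nu}$ of $2$ such that
$$-\psi_l(n,n')\le\gamma+\sum_{0\le i<l}\min\{1,\gamma/\gamma_i\}\,\psi_i(n,n')^+\tag{2.9}$$
for all $n,n'\in\bigcup_{k\in W_\nu}I_k$. Here $\gamma_i$ is the label of the ancestor of level $i+1$. Clearly $\gamma_l\le C_0$.

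For a set $S=\{l_1<\dots<l_s\}\subset\{0,\dots,d-1\}$, define the gaps $r_1=l_1+1$ and $r_j=l_j-l_{j-1}$, and put
$$\kappa(S)=\sum_{j=1}^s(r_j-2)^++2\cdot\mathbf 1(r_s\ge2).$$

**Lemma 5.** *Let $W$ be a window of level $m<d$. The number of its children with a given label $\gamma_m=\gamma$ is at most*
$$C\log^C(3C_0/\gamma)\,\exp\Big(\frac12\int_\gamma^{C_0}\kappa(S_m(\theta))\frac{d\theta}\theta\Big),\qquad S_m(\theta)=\{0\le l\le m:\gamma_l\le\theta\}.$$

*Proof.* Discard the children $W_\nu$ with $2^{-\nu}>\gamma/2$. Thin out the others until the right side of (2.8) is at least $-\gamma/8$ for any two of them. The first operation costs an additive term $C\log(3C_0/\gamma)$, and the second a factor of the same size. Number the retained children $s=1,2,\dots$ in order.

By minimality of the label, child $s$ contains a pair $n_s,n_s'$ that violates (2.9) with $\gamma/2$ in place of $\gamma$. Put
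$$\lambda_s=\frac\gamma{2|\psi_m(n_s,n_s')|}\le1,\qquad X_l(s,t)=\lambda_s\psi_l(n_s,n_t').$$
These matrices satisfy (2.7). By (2.8) and the choice of the pairs,
$$X_m(s,s)=-\gamma/2,\qquad X_m(s,t)\ge-\gamma/8\ \ (s<t),\qquad X_l(s,s)\le\max\{\gamma_l,\gamma\}.\tag{2.10}$$
For $0\le l<m$, the definition of $\gamma_l$ gives, entry by entry,
$$-X_l\le\gamma_l+\sum_{0\le i<l}\min\{1,\gamma_l/\gamma_i\}X_i^+.\tag{2.11}$$

Call a partition of the indices *$\theta$-fine* if $|X_l|\le C\max\{\gamma_l,\theta\}$ within each class, for $0\le l\le m$. The trivial partition is $C_0$-fine. Arrange the distinct values of $C_0,\gamma_0,\dots,\gamma_m$ that are at least $\gamma$ in decreasing order, and let $\theta'>\theta$ be two consecutive ones. We refine a $\theta'$-fine partition to a $\theta$-fine one.

If $l\notin S_m(\theta)$, then $\gamma_l\ge\theta'$ and nothing is required. Treat the elements $l$ of $S_m(\theta)$ in increasing order. When $l$ is reached, we already have $|X_i|\le C\max\{\gamma_i,\theta\}$ within each class for $0\le i<l$.

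Let $l'$ be the predecessor of $l$ in $S_m(\theta)\cup\{-1\}$, so that $|X_{l'}|\le C\theta$. On each class, the matrix $Y=X_l-X_{l'}$ has rank at most $l-l'$, and $|Y|\le C\theta'$. By (2.10), its diagonal is at most $C\theta$. If $l<m$, then (2.11) gives $Y\ge-C\theta$ in all entries. If $l=m$, then (2.10) gives $Y(s,t)\ge-C\theta$ for $s\le t$.

Lemma 4, applied to $Y/(C\theta')$ with $\delta=\theta/\theta'$, yields classes on which $|X_l|\le C\theta$. After all $l$ have been treated, the number of classes has grown by a factor of at most
$$C\log^C(3C_0/\gamma)\,(\theta'/\theta)^{\kappa(S_m(\theta))/2}.$$

There are at most $d$ such steps, so the constants still depend only on $d$ and $n_0$. Since $S_m$ is constant on $[\theta,\theta')$, we arrive at a $\gamma$-fine partition whose number of classes obeys the stated bound.

Finally, on one class factor $X_m/(C\gamma)$ as in (2.6). By (2.10), $X_m(s,t)-X_m(s,s)\ge3\gamma/8$ for $s<t$, so $\|v_t-v_s\|\ge c$. Hence each class has at most $C$ elements. ∎

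*Proof of Theorem 2.* Put $\eta=\varepsilon^2/4$ and $L=\log(1/\eta)$. Call $k$ *active* if there is $N\in(2^k,2^{k+1}]$ with
$$\|y_N\|^2-\|y_{2^k}\|^2\ge\eta2^k.$$
Suppose that $E_k\ge\varepsilon$ and $j=k-\lceil\log_2(n_0/\eta)\rceil\ge k_0$. Then one of $j,\dots,k$ is active, for otherwise (2.3) would give $\|y_n\|^2\le3\eta2^k$ on $I_k$. It is therefore enough to show that there are at most $CL^C\eta^{-p_d/2}$ active $k\le k_1$.

Fix an active $k$ and a corresponding $N$. The windows containing $k$ supply an orthonormal basis $\xi_1,\dots,\xi_d$. Let $i$ be the least index with $\langle y_N,\xi_i\rangle^2\ge\eta2^k/(2d)$. We establish two facts.

*First, $k$ is among the first $CL$ elements of its window of level $i$.* Let $j$ be the first element of that window. Lemma 3(a) gives $|\xi_i|_k\le C|\xi_i|_j\le C2^{j/2}$. By Lemma 2, $\eta2^k\le C2^j$, as required.

*Second, $\gamma_l\ge c\eta$ for $0\le l<i$.* For a function $X$ of two times, write
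$$\mathcal MX=2^{-k}\sum_{2^k\le n<N}\omega_nX(n,n).$$
By Lemma 2, $\mathcal M1\le C$. The choice of $i$ gives $\|Q_ly_N\|^2-\|Q_ly_{2^k}\|^2\ge\eta2^k/2$. By (2.5), $\omega_n\psi_l(n,n)\le\langle Q_lq_n,y_n\rangle$. By Lemma 3(b), $\|Q_lq_n\|^2\le\|Q_lq_n\|\le C\gamma_l\omega_n$. Summation of (2.2) therefore yields
$$\mathcal M\psi_l^++\eta/4\le\mathcal M\psi_l^-+C\gamma_l.$$
On the other hand, (2.9) yields
$$\mathcal M\psi_l^-\le C\gamma_l+\sum_{0\le l'<l}\frac{\gamma_l}{\gamma_{l'}}\mathcal M\psi_{l'}^+.$$
Induction on $l$ gives $\mathcal M\psi_l^++\eta/4\le C\gamma_l$, which proves the second fact.

It remains to count the windows of level $i\le d$ for which $\gamma_0,\dots,\gamma_{i-1}\in[c\eta,C_0]$. There are at most $CL^d$ possible label sequences. For a fixed sequence, Lemma 5 at the levels $0,\dots,i-1$ bounds the number of windows by
$$CL^C\exp\Big(\frac12\int_{c\eta}^{C_0}\sum_{m\in S_{i-1}(\theta)}\kappa(S_m(\theta))\,\frac{d\theta}\theta\Big).\tag{2.12}$$

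Fix $\theta$, and let $r_1,\dots,r_s$ be the gaps of $S_{i-1}(\theta)$. Their sum is at most $d$. Let $u$ of them be at least $2$. If $u=0$, the sum in (2.12) vanishes. Otherwise $1\le u\le s$ and $\sum_j(r_j-2)^+\le d-s-u$, and the sum equals
$$\begin{aligned}\sum_{j=1}^s(s-j+1)(r_j-2)^++2u&\le s(d-s-u)+2u\\&=2+s(d-1-s)-(u-1)(s-2)\le p_d.\end{aligned}$$
Hence (2.12) is at most $CL^C\eta^{-p_d/2}$. Together with the first fact, this proves the theorem. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, $\sum_kE_k^p<\infty$ for every $p>p_d$. Moreover, for all $k$ outside a set of density zero,*
$$\|x_n-x^*\|\le C\,\frac M\alpha\,\frac{(\log\log n)^C}{\sqrt n\,(\log n)^{1/p_d}},\qquad n\in I_k.$$

*Proof.* By (2.3), $E_k\le\sqrt{n_0}$, so summation of Theorem 2 over dyadic $\varepsilon$ gives the first assertion. For the second, take $\varepsilon=J^{-1/p_d}(\log J)^{C'}$ with $C'$ large. Only $o(J)$ indices in $[J,2J)$ then satisfy $E_k\ge\varepsilon$. ∎

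**Remark.** Any smaller positive number is also a modulus for $A$. Thus these results cover the parameters $t_n=\lambda/(\alpha(n+1))$ for every $\lambda\ge1$, with $\alpha/\lambda$ in place of $\alpha$.

## 3. Sharpness of the Exponent

In this section the constants depend only on $d$.

**Theorem 3.** *Let $d\ge2$, and let $\zeta_0\ge\zeta_1\ge\dots\ge0$ satisfy $\sum_k\zeta_k^{p_d}\le1$. There are a potential operator $A$ on $\mathbb R^d$, strongly monotone with modulus $1$ and with $A0=0$, and an initial value $x_1$, such that the iteration (1.2) with $b=0$ and $n_0=1$ satisfies $M\le C$ and*
$$\|x_n\|\ge c\,\zeta_k\,n^{-1/2}\qquad(n\in I_k,\ k\ge0).$$

*Proof.* Let $r=\lfloor d/2\rfloor$ and $m=d-r$, so that $p_d=2+(m-1)r$. Write points as $(v,w)\in\mathbb R^m\times\mathbb R^r$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. We construct a convex function $g$ and a sequence $y_n$ such that
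$$y_{n+1}=y_n-q_n,\qquad q_n\in\partial g(y_n/n).\tag{3.1}$$
The component $v$ will oscillate in $r$ directions, and this will make $w_r$ grow. As time passes, the $r$ directions change like the digits of a counter.

*1) The directions.* We define layers $j=1,2,\dots$ with parameters $\delta_j$, where $\delta_1\le1$ is a small constant. In layer $j$, choose $r$ disjoint nonempty sets of unit vectors in the nonnegative orthant of $\mathbb R^m$. Each set is to have at least $c\delta_j^{-(m-1)/2}$ elements, and all mutual distances are to be at least $\sqrt{2\delta_j}$. For $m\ge2$ this is possible because $\delta_j$ is small. For $m=r=1$ a single vector suffices.

List in lexicographic order all words consisting of one vector from each set. Each word is a *phase*, and the phases are numbered $k=1,2,\dots$ through the successive layers. If $k_j$ is the last phase of layer $j$, put
$$\delta_{j+1}=\max\{\delta_j/2,\ \delta_1\zeta_{k_j}^2\}.$$
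Then $\delta_j$ is nonincreasing, and $\delta_j\ge\delta_1\zeta_k^2$ for every phase $k$ of layer $j$.

This layer has at least $c\delta_j^{1-p_d/2}$ phases. If $\delta_{j+1}>\delta_j/2$, each of them has $\zeta_k^2\ge\delta_j/2$. So in either case
$$\delta_{j+1}\le\delta_j/2+C\sum_{k\text{ in layer }j}\zeta_k^{p_d},$$
and hence $\sum_j\delta_j\le C$.

Multiply the vectors of layer $j$ by $\rho_j=1+\sum_{i\ge j}\delta_i$, and call the results *letters*. Denote the word of phase $k$ by $(\sigma_k^1,\dots,\sigma_k^r)$. For letters $\sigma$ of layer $j$ and $\sigma'\ne\sigma$ of layer $j'$,
$$\langle\sigma',\sigma\rangle-\|\sigma\|^2\le\begin{cases}-\delta_j,&j'\ge j,\\ C2^{j-j'}\delta_j,&j'<j.\end{cases}\tag{3.2}$$

*2) The function.* Let $a=4r$, and let $\Lambda$ be a large integer depending only on $d$. For a phase $k$ of layer $j$, put
$$\delta=\delta_j,\qquad\tau_l=(8a)^{-l}\delta,\qquad N_k=\Lambda^k,\qquad\beta_k=\frac{\tau_r}{16N_k}.$$
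For $1\le l<r$, let $h_{l,1}$ be a small positive constant. Halve $h_{l,k}$ whenever the first $l$ letters of the word change, and leave it unchanged otherwise. In particular it is halved at every new layer, so $h_{l,k}/\tau_l$ is nonincreasing in $k$. We may thus assume that $ah_{l,k}^2\le\tau_l$ for all $k$ and all $l<r$.

Choose a rational $h_{r,k}>0$ with $8\tau_r\le N_kh_{r,k}^2\le16\tau_r$. Define
$$\pi_k^i=\big(\sigma_k^i,\ h_{i-1,k}e_{i-1}-ah_{i,k}e_i\big),\qquad1\le i\le r,$$
where the term with $e_0$ is omitted. Set
$$\varphi_l(s)=\sup_k\big(h_{l,k}\max\{s,-as\}-\beta_k/2\big)^+,\qquad\Phi(w)=\sum_{l<r}\varphi_l(w_l),$$
$$\Psi(x)=\sup_{k,i}\big(\langle\pi_k^i,x\rangle-\beta_k\big),\qquad g(v,w)=\rho_1\sum_{s=1}^mv_s^-+\max\{\Phi(w),\Psi(v,w)\}.$$
A comparison term by term shows that
$$\Psi(0,w)\le\Phi(w)\quad\text{if }w_r\ge0.\tag{3.3}$$
The function $g$ is convex, nonnegative and $C$-Lipschitz, and $g(0)=0$.

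*3) The sequence.* Take $y_1=(0,2^{-1/2}e_r)$, and $q_n=0$ for $n<N_1$. This agrees with (3.1), since $g(y_1/n)=0$.

Phase $k$ begins at time $N_k$. During it, write $y_n=(v,w)$, $h_l=h_{l,k}$, $z_l=h_lw_l$ and $z_0=0$. We shall maintain
$$w_r>0,\qquad|z_l|\le2\tau_l\quad(1\le l<r).\tag{3.4}$$
For $k'<k$, $n\ge N_k$ and $l<r$, we have
$$h_{l,k'}\le2^{k-k'}h_l,\qquad n\beta_{k'}\ge\Lambda^{k-k'}\tau_r/16.\tag{3.5}$$
For large $\Lambda$, (3.4) and (3.5) show that the terms of $\varphi_l$ with $k'<k$ vanish near $w_l/n$. So we can choose $\phi_l\in\partial\varphi_l(w_l/n)$ in $[0,h_l]$ if $w_l>0$, in $[-ah_l,0]$ if $w_l<0$, and equal to $0$ if $w_l=0$. Put $\phi_r=0$.

When $v=0$, (3.3) shows that $q_n=(-\sigma,\phi)$ satisfies (3.1) for every letter $\sigma$, and also for $\sigma=0$. At such a time we proceed as follows.

- If $z_r\ge\tau_r$, take $q_n=(0,\phi)$.
- Otherwise, let $i$ be the least index with $z_i<\tau_i$, and make an *excursion of type $i$*. This consists of the two steps $q_n=(-\sigma_k^i,\phi)$ and $q_{n+1}=\pi_k^i$, after which $v=0$ again.

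For $l<r$, subtracting $\phi$ lowers a positive $z_l$ by at most $h_l^2$, and raises a negative one by at most $ah_l^2$. Hence, just before the second step of an excursion of type $i$,
$$v=\sigma_k^i,\qquad z_i\le\tau_i,\qquad z_{i-1}\ge\tfrac34\tau_{i-1}\ \text{ if }i\ge2.\tag{3.6}$$
The second step raises $z_i$ by $ah_i^2$ and, if $i\ge2$, lowers $z_{i-1}$ by $h_{i-1}^2$. Thus (3.4) is preserved, and $w_r$ never decreases. A change of phase also preserves (3.4), because $h_l/\tau_l$ does not increase for $l<r$.

Suppose that $T$ excursions have been made in phase $k$, of which $T_l$ have type $l$. For $l<r$, (3.4) gives $(aT_l-2T)h_l^2\le4\tau_l$, so $T_l\le T/(2r)+C4^k$. Also $T_r\le1+\tau_r/h_r^2\le1+N_k/8$. For large $\Lambda$, therefore,
$$T\le2+N_k/4+C4^k\le N_k/2.$$
So the excursions are complete by time $2N_k$. From then on $w_r\ge\tau_r/h_r$, and the next phase begins with $v=0$.

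*4) Verification of the second step.* We must show that $\pi_k^i\in\partial g(y_n/n)$ at a time $N_k\le n<2N_k$ when (3.6) holds. The first summand of $g$ has the subgradient $0$ there. Write $\sigma=\sigma_k^i$. Since $n\beta_k\le\tau_r/8$,
$$V:=\langle\pi_k^i,y_n\rangle-n\beta_k=\|\sigma\|^2+z_{i-1}-az_i-n\beta_k\ge\|\sigma\|^2-\delta/4\ge3/4.$$
On the other hand, $n\Phi(w/n)\le2a\sum_{1\le l<r}\tau_l\le1/2$.

It now suffices to prove that $V':=\langle\pi,y_n\rangle-n\beta_{k'}\le V$ for every $\pi=\pi_{k'}^{i'}$ different from $\pi_k^i$. Indeed, the supremum of the terms with slope $\pi_k^i$ is then an affine minorant of $\max\{\Phi,\Psi\}$ that touches it at $y_n/n$. There are three cases.

If $k'<k$, then (3.2), (3.4) and (3.5) give, for large $\Lambda$,
$$V'\le\|\sigma\|^2+C2^{k-k'}\delta-\Lambda^{k-k'}\tau_r/16\le\|\sigma\|^2-\delta.$$

If $k'\ge k$ and $\sigma_{k'}^{i'}\ne\sigma$, then (3.2) and (3.4) give
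$$V'\le\|\sigma\|^2-\delta+2(1+a)\tau_1\le\|\sigma\|^2-\delta/2.$$

If $k'\ge k$ and $\sigma_{k'}^{i'}=\sigma$, then $i'=i$. Since $\pi\ne\pi_k^i$, the first $i-1$ letters of the word have changed. Thus $i\ge2$ and $h_{i-1,k'}\le h_{i-1}/2$. Also $h_{i,k'}\le h_i$ if $i<r$, while $w_i>0$ if $i=r$. By (3.6),
$$V-V'\ge\tfrac12z_{i-1}-az_i^+-\tau_r/8\ge\tfrac14\tau_{i-1}-\tau_r/8>0.$$
This completes the proof of (3.1).

*5) The operator.* Put $x_n=y_n/n$. The last coordinate of $y_n$ lies in $2^{-1/2}+\mathbb Q$, so the points $x_n$ are distinct and nonzero. Hence there is a single-valued selection $B$ of $\partial g$ with $B0=0$ and $Bx_n=q_n$. The operator $A=I+B$ is potential and strongly monotone with modulus $1$. By (3.1), $\{x_n\}$ is its iteration (1.2). Both $q_n$ and $x_n$ are bounded by a constant, so $M\le C$.

For $2N_k\le n<2N_{k+1}$, step 3) gives, with the parameters of phase $k$,
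$$\|y_n\|^2\ge\tau_r^2/h_r^2\ge\tau_rN_k/16\ge c\,\zeta_k^2\,n.$$
The block containing $n$ has index at least $k$, and the sequence $\zeta$ is nonincreasing. This proves the estimate for $n\ge2N_1$. For $n<2N_1$ it follows from $\|y_n\|\ge2^{-1/2}$. ∎

**Corollary 2.** *For every $d\ge2$, there are a potential strongly monotone operator on $\mathbb R^d$ and an iteration (1.2) satisfying (1.3) such that*
$$\|x_n-x^*\|\ge\frac c{\sqrt n\,(\log n)^{1/p_d}\log\log n}\qquad(n\ge16).$$
*For this iteration $\sum_kE_k^p=\infty$ whenever $0<p<p_d$. In particular, $p_d$ cannot be replaced by a smaller number in Theorem 2 or Corollary 1.*

*Proof.* Take $\zeta_k=c\,(k+2)^{-1/p_d}/\log(k+2)$ in Theorem 3. ∎

**Remark.** We have not decided whether $\sum_kE_k^{p_d}$ is always finite for potential operators. Nor have we decided whether Theorem 2 holds for nonpotential operators.

## 4. Application

Consider the finite element equations of [3, §3]. Let $\phi_1,\dots,\phi_d$ be a basis of a fixed finite element space $S_h$, and let $\|\cdot\|_m$ be the Sobolev norm. Write $u(a)=\sum_ia_i\phi_i$, and choose $c_1,c_2>0$ with
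$$c_1\|a\|\le\|u(a)\|_m\le c_2\|a\|.$$
Suppose that the form $\mathcal B(u,v)$ of the boundary value problem is linear in $v$ and satisfies
$$\mathcal B(u,u-v)-\mathcal B(v,u-v)\ge\alpha_0\|u-v\|_m^2,\qquad u,v\in S_h,$$
with $\alpha_0>0$. Suppose also that a finite element solution $u_h$ exists, so that $\mathcal B(u_h,v)=0$ for all $v\in S_h$. As observed in [3], the operator
$$\mathcal F(a)=\big(\mathcal B(u(a),\phi_1),\dots,\mathcal B(u(a),\phi_d)\big)$$
is strongly monotone with modulus $c_1^2\alpha_0$. Theorem 1 and Corollary 1 therefore give the following result.

**Corollary 3.** *Fix an initial value, take $n_0$ sufficiently large, and let*
$$a^{(n+1)}=a^{(n)}-\frac{\mathcal F(a^{(n)})}{c_1^2\alpha_0(n+1)},\qquad n\ge n_0.$$
*Then $\|u(a^{(n)})-u_h\|_m=o(n^{-1/2})$, with no continuity assumption on $\mathcal F$. If $\mathcal F$ is potential, then*
$$\|u(a^{(n)})-u_h\|_m=O\big(n^{-1/2}(\log n)^{-1/p_d}(\log\log n)^C\big)$$
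*on all blocks $I_k$ outside a set of $k$ of density zero.*

**Remark.** Since $p_d\sim d^2/4$, the guaranteed improvement on Bruck's estimate fades quickly as the mesh is refined. By Corollary 2, a better exponent for this iteration would have to use more of the structure of the boundary value problem than strong monotonicity, potentiality and the number of unknowns.
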